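\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\norm}[1]{\| #1 \|}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Large Deviations of a Spatially Stationary Neural Network:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the process-level Large Deviation
Principle (LDP) of Faugeras and MacLaurin for neurons on a discrete torus with
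additive noise. As in their theorem, the internal dynamics is continuous,
bounded on bounded sets and one-sided Lipschitz, the interactions have summable
Lipschitz and growth constants, and the empirical measure of the noise is
assumed to satisfy an LDP with good rate function over a suitably weighted path
space. The conclusion is an LDP for the empirical measure of the network, in the
same topology. After the equation of one isolated neuron has been solved, the
network is the fixed point of a contraction whose constant is independent of its
size, and the LDP follows by a covering argument. No exponential estimate is
used, so the superexponential tail condition on the noise in the original
theorem can be omitted.
\end{abstract}

\noindent\textbf{MSC:} Primary 60F10; secondary 60H20, 92B20.\\
\textbf{Keywords:} large deviations, neural network, lattice, process level,
empirical measure, contraction principle.

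\section{Introduction}

In this paper we give a simpler proof of the main theorem of Faugeras and
MacLaurin \cite[Theorem 1]{FM}. Their model places a neuron at each site of a
cube $V_n\subset\Z^d$ with periodic boundary conditions. The connections weaken
with distance but are not rescaled with $n$, and they may depend on past
activity, which allows for delays and learning. The noise is additive and may be
correlated between sites. The theorem transfers an LDP for the stationary
empirical measure of the noise to that of the network, under Lipschitz-type
assumptions on the drift (see Section \ref{sec:assumptions}) and a tail
condition on the noise.

For mean-field models there is a well-known way to make such a transfer, going
back to Tanaka \cite{Tanaka}. One writes the empirical measure of the particles
as a continuous function of that of the noise, and applies the contraction
principle. Coghi, Deuschel, Friz and Maurelli \cite{CDFM} developed this method
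by means of fixed points depending on a parameter, and Chaintron and Diez
\cite{CD} extended it to non-exchangeable systems. The basic results of both
papers assume a Lipschitz drift. For unscaled interactions on sparse random
graphs, LDPs have been obtained by MacLaurin \cite{Mac} and by Baldasso,
Oliveira, Pereira and Reis \cite{BOPR}. These works have different hypotheses
and topologies, and we know of no earlier proof of \cite[Theorem 1]{FM} besides
the original one.

The lattice model presents two difficulties. The first is that the internal
dynamics is only one-sided Lipschitz and may grow superlinearly. It therefore
need not act on the weighted space where the infinite network lives. In
\cite[Lemmas 6--10]{FM} periodic networks are solved by a Cauchy--Peano theorem,
an a priori bound and a continuation argument. A Lipschitz estimate is proved
separately, and the infinite network is then reached by periodic approximation.
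We instead solve the equation of \emph{one} neuron with an arbitrary continuous
input. Its solution map $R$ is globally Lipschitz, although the drift is not,
and the network equation becomes
\[
X=R\big(U_{ini}+w+G^n(X)\big),
\]
where $w$ is the noise and $G^n$ is the time integral of the interactions of
range at most $n$. In a suitable norm the right side is a
$\frac12$-contraction in $X$ for every $n\le\infty$. This one fact gives the
existence and uniqueness of the solution $X=\Psi^n(w)$, a uniform Lipschitz
bound on $\Psi^n$, and the pointwise convergence of $\Psi^n$ to $\Psi^\infty$.

The second difficulty is that $\Psi^n$ depends on $n$. In \cite{FM}, following
Baxter and Jain \cite{BJ}, the empirical measures produced by $\Psi^n$ and
$\Psi^\infty$ are shown to be exponentially equivalent. This takes a
L\'evy--Prokhorov estimate, a further Gronwall comparison
\cite[Lemma 12]{FM}, and the tail condition. We omit this step altogether.
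Since the rate function of the noise is good, the two maps need only be compared
near a compact set of measures, and there the properties of $\Psi^n$ just listed
suffice.

The individual tools are not new. From \cite{FM} we take the maps $\Psi^n$,
their relation to the empirical measure, the device of working on a time
interval where a difference of solutions keeps its sign, and the spatial
weights, which go back to Shiga and Shimizu \cite{SS}. The exponentially
weighted norm in time is Bielecki's \cite{Bielecki}, and existence by delayed
approximation is Tonelli's method \cite{Tonelli}. Our last step is a case of the
contraction principle for a convergent sequence of maps; see
\cite[Section 2]{Varadhan} and \cite{Garcia}. Our contribution is the reduction
to one neuron in this model, and the observation that the exponential
equivalence and its hypothesis are unnecessary. All of these steps are proved
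below. Beyond elementary analysis we use only the Arzel\`a--Ascoli theorem,
Banach's fixed point theorem, and the bounded Lipschitz metric for weak
convergence.

Section \ref{sec:model} contains the model, the theorem and its assumptions, and
Section \ref{sec:proofs} contains the whole proof. Section \ref{sec:example},
which the proof does not use, shows that omitting the tail condition strictly
enlarges the class of admissible noises.

\section{Outline of Model and Preliminary Definitions}\label{sec:model}

The model and most of the notation are those of \cite{FM}. The main result is
Theorem \ref{thm:main}.

\subsection{Preliminaries}

Fix $d\ge1$ and $T>0$. Let $V_n=\{-n,\dots,n\}^d$ for $n\in\Z^+$, and let
$V_\infty=\Z^d$. For finite $n$, we write $j\bmod V_n$ for the point of $V_n$
congruent to $j$ modulo $(2n+1)\Z^d$. Let $\T=\mathcal{C}([0,T],\R)$, and put
$\norm{x}_t=\sup_{s\le t}|x_s|$ for $x\in\T$.

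Let $(\lambda^j)_{j\in\Z^d}$ be positive weights with sum one, subject to
condition \eqref{eq:weights} below. We denote by $E$ the separable Banach space
of configurations $X\in\T^{\Z^d}$ for which
\[
\norm{X}_{T,\lambda}=\Big(\sum_{j\in\Z^d}\lambda^j\norm{X^j}_T^2\Big)^{1/2}<\infty .
\]
This is the space $\T^{\Z^d}_\lambda$ of \cite{FM}. The set $\cP(E)$ of Borel
probability measures on $E$ carries the topology of weak convergence.

\subsection{Outline of Model and Main Result}

For each $n\in\Z^+$ the noise $W^n$ is a $\T^{V_n}$-valued random variable.
Given $U_{ini}\in\R$, the network $U\in\T^{V_n}$ obeys
\begin{equation}\label{eq:network}
U^j_t=U_{ini}+\int_0^t\Big(\fb_s(U^j)+\sum_{k\in V_n}
\Lambda^k_s\big(U^j,U^{(j+k)\bmod V_n}\big)\Big)ds+W^{n,j}_t,
\qquad j\in V_n .
\end{equation}
Here $\fb$ is the internal dynamics and $\Lambda^k$ is the interaction at
displacement $k$. For $X\in\T^{V_n}$, let $\tilde X\in E$ be the periodic
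extension $\tilde X^j=X^{j\bmod V_n}$. With the shifts $(S^jY)^l=Y^{l+j}$, the
stationary empirical measure of $X$ is
\[
\hat\mu^n(X)=\frac1{|V_n|}\sum_{j\in V_n}\delta_{S^j\tilde X}\in\cP(E).
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:noise}--\ref{as:interaction} below hold. Then
\eqref{eq:network} has a unique solution $U$ for every value of $W^n$, and the
laws $\Pi^n$ of $\hat\mu^n(U)$ satisfy an LDP on $\cP(E)$ with a good rate
function $I$. In other words, $I:\cP(E)\to[0,\infty]$ has compact level sets,
and
\begin{align}
\limsup_{n\to\infty}\frac1{|V_n|}\log\Pi^n(A)&\le-\inf_A I
&&\text{for every closed }A\subset\cP(E),\label{eq:upper}\\
\liminf_{n\to\infty}\frac1{|V_n|}\log\Pi^n(O)&\ge-\inf_O I
&&\text{for every open }O\subset\cP(E).\label{eq:lower}
\end{align}
If $I_W$ is the rate function of the noise and $\Psi^\infty$ is the solution map
of the infinite network (Lemma \ref{lem:lattice}), then
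\begin{equation}\label{eq:rate}
I(\nu)=\inf\big\{I_W(\mu):\ \mu\circ(\Psi^\infty)^{-1}=\nu\big\},
\qquad \inf\emptyset=\infty .
\end{equation}
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 1]{FM}. That theorem also assumes
that $W^n_0=0$, that the constants $\kappa^k$ below are invariant under
reflections of the coordinates of $k$, and that
\begin{equation}\label{eq:tail}
\lim_{a\to\infty}\limsup_{n\to\infty}\frac1{|V_n|}\log
\mathbb{P}\Big(\sum_{j\in V_n}\norm{W^{n,j}}_T>a|V_n|\Big)=-\infty .
\end{equation}
We use none of these three conditions.
\end{remark}

\subsection{Assumptions}\label{sec:assumptions}

The LDP for the noise is a hypothesis, here as in \cite[Theorem 1]{FM}. It is
verified for a class of correlated Gaussian martingales in
\cite[Section 4]{FM}.

\begin{assumption}\label{as:noise}
The laws $\Pi^n_W$ of $\hat\mu^n(W^n)$ satisfy an LDP on $\cP(E)$, at speed
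$|V_n|$, with a good rate function $I_W$.
\end{assumption}

The conditions on the internal dynamics are one-sided, so that restoring terms
such as $-x_t^3$ are allowed. We set $\sgn 0=0$.

\begin{assumption}\label{as:internal}
The map $\fb:[0,T]\times\T\to\R$ is continuous and bounded on bounded sets, and
$\fb_t(x)$ depends only on $t$ and the restriction of $x$ to $[0,t]$. There is
$C>0$ such that, for all $x,y\in\T$ and $t\in[0,T]$,
\[
\sgn(x_t)\,\fb_t(x)\le C\norm{x}_t,\qquad
\sgn(x_t-y_t)\big(\fb_t(x)-\fb_t(y)\big)\le C\norm{x-y}_t .
\]
\end{assumption}

\begin{assumption}\label{as:interaction}
Each $\Lambda^k:[0,T]\times\T\times\T\to\R$ is continuous. There are constants
$\kappa^k>0$, with $\kappa_*=\sum_{k\in\Z^d}\kappa^k<\infty$, such that for all
values of the arguments
\begin{align*}
|\Lambda^k_t(x,y)|&\le\kappa^k\big(1+\norm{x}_t+\norm{y}_t\big),\\
|\Lambda^k_t(x,y)-\Lambda^k_t(x',y')|&\le\kappa^k\big(\norm{x-x'}_t+\norm{y-y'}_t\big).
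\end{align*}
The weights satisfy
\begin{equation}\label{eq:weights}
\sum_{k\in\Z^d}\kappa^k\lambda^{j-k}\le2\kappa_*\lambda^j,\qquad j\in\Z^d .
\end{equation}
\end{assumption}

The weights of \cite{FM} have property \eqref{eq:weights}. Indeed, let
$p=\kappa/\kappa_*$, write $p^{*m}$ for its convolution powers, and put
\begin{equation}\label{eq:lambda}
\lambda=\sum_{m\ge0}2^{-m-1}p^{*m}.
\end{equation}
Then $\lambda$ is positive, has sum one, and satisfies
$p*\lambda=2\lambda-\delta_0\le2\lambda$. Its Fourier transform is
$\kappa_*/(2\kappa_*-\tilde\kappa)$, where $\tilde\kappa$ is that of $\kappa$.
This is the definition in \cite[Section 3]{FM} up to a constant factor, which
affects neither $E$ nor its topology.

\section{Proofs}\label{sec:proofs}

We first change the norm. We then solve one neuron, solve the lattice, and
deduce Theorem \ref{thm:main}. Put $\alpha=\max(2C,24\kappa_*)$ and, for
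$x\in\T$ and $X\in E$,
\[
[x]=\sup_{t\le T}e^{-\alpha t}|x_t|,\qquad
[X]_\lambda=\Big(\sum_j\lambda^j[X^j]^2\Big)^{1/2}.
\]
These norms are equivalent to $\norm{\cdot}_T$ and $\norm{\cdot}_{T,\lambda}$,
and all Lipschitz constants on $\T$ and $E$ refer to them from now on. We will
repeatedly use
\begin{equation}\label{eq:bielecki}
\norm{x}_t\le e^{\alpha t}[x],\qquad
\int_0^te^{\alpha s}\,ds\le\alpha^{-1}e^{\alpha t}.
\end{equation}

\begin{lemma}\label{lem:neuron}
For each $h\in\T$ the equation
\begin{equation}\label{eq:neuron}
x_t=h_t+\int_0^t\fb_s(x)\,ds,\qquad t\in[0,T],
\end{equation}
has a unique solution $x=R(h)\in\T$. Moreover $[R(h)]\le4[h]$, and $R$ is
$4$-Lipschitz.
\end{lemma}

\begin{proof}
We claim that for $z,h,g\in\T$,
\begin{equation}\label{eq:sign}
z=h+\int_0^{\cdot}g_s\,ds\quad\text{and}\quad
\sgn(z_s)g_s\le C\norm{z}_s\ \text{ for all }s
\qquad\Longrightarrow\qquad[z]\le4[h].
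\end{equation}
Fix $t$ with $z_t\neq0$; by symmetry we may suppose $z_t>0$. Let $\tau$ be the
last zero of $z$ in $[0,t]$, or $\tau=0$ if there is none. Then $z>0$ on
$(\tau,t]$, and $z_\tau-h_\tau$ equals $-h_\tau$ or $0$. By \eqref{eq:bielecki}
and $\alpha\ge2C$,
\[
z_t=h_t+(z_\tau-h_\tau)+\int_\tau^tg_s\,ds
\le2\norm{h}_t+C\int_0^t\norm{z}_s\,ds
\le e^{\alpha t}\Big(2[h]+\frac12[z]\Big).
\]
Thus $[z]\le2[h]+\frac12[z]$, which proves \eqref{eq:sign}. By Assumption
\ref{as:internal}, the claim applies to the difference of any two solutions
$x,x'$ of \eqref{eq:neuron} with inputs $h,h'$. Hence $[x-x']\le4[h-h']$, which
gives uniqueness and the Lipschitz bound.

For existence, let $L=\sup\{|\fb_t(x)|:t\le T,\ [x]\le4[h]\}<\infty$ and
$\beta=\max(-L,\min(\fb,L))$. Since $\beta_s(x)$ involves $x$ only on $[0,s]$,
the formula
\[
x^\epsilon_t=h_t+\int_0^{\max(t-\epsilon,0)}\beta_s(x^\epsilon)\,ds
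\]
defines $x^\epsilon\in\T$ successively on
$[0,\epsilon],[\epsilon,2\epsilon],\dots$. The functions $x^\epsilon-h$ vanish
at $0$ and are $L$-Lipschitz in time. By the Arzel\`a--Ascoli theorem,
$x^\epsilon$ converges uniformly to some $x$ along a sequence $\epsilon\to0$.
Continuity of $\beta$ and bounded convergence give
$x=h+\int_0^\cdot\beta_s(x)\,ds$. As $\beta_s(x)$ lies between $0$ and
$\fb_s(x)$, we have $\sgn(x_s)\beta_s(x)\le C\norm{x}_s$, so $[x]\le4[h]$ by
\eqref{eq:sign}. By the choice of $L$ it follows that $\beta_s(x)=\fb_s(x)$ for
all $s$, and $x$ solves \eqref{eq:neuron}.
\end{proof}

Acting on each coordinate, $R$ therefore defines a $4$-Lipschitz map from $E$ to
$E$, which we also call $R$. No further estimate on $\fb$ will be needed.

\begin{lemma}\label{lem:lattice}
For $n\in\Z^+\cup\{\infty\}$ and $w\in E$, the system
\begin{equation}\label{eq:lattice}
X^j_t=U_{ini}+\int_0^t\Big(\fb_s(X^j)+\sum_{k\in V_n}
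\Lambda^k_s(X^j,X^{j+k})\Big)ds+w^j_t,\qquad j\in\Z^d,
\end{equation}
has a unique solution $X=\Psi^n(w)$ in $E$, and every period of $w$ is a period
of $X$. Each $\Psi^n$ is $8$-Lipschitz, and $\Psi^n(w)\to\Psi^\infty(w)$ in $E$
for every $w\in E$.
\end{lemma}

\begin{proof}
For $X\in E$ put $D(X)^j=\sum_k\kappa^k\big([X^j]+[X^{j+k}]\big)$. By the
Cauchy--Schwarz inequality and \eqref{eq:weights},
\[
\sum_j\lambda^j\Big(\sum_k\kappa^k[X^{j+k}]\Big)^2
\le\kappa_*\sum_{l}\Big(\sum_k\kappa^k\lambda^{l-k}\Big)[X^{l}]^2
\le2\kappa_*^2[X]_\lambda^2 .
\]
So $D(X)$ has norm at most $3\kappa_*[X]_\lambda$ in $\ell^2(\lambda)$. In
particular each $D(X)^j$ is finite. By Assumption \ref{as:interaction} the
series $\sum_k\Lambda^k_s(X^j,X^{j+k})$ then converges absolutely and uniformly
in $s$, and for $n\le\infty$ we may define
\[
G^n(X)^j_t=\int_0^t\sum_{k\in V_n}\Lambda^k_s(X^j,X^{j+k})\,ds .
\]
Assumption \ref{as:interaction} and \eqref{eq:bielecki} give
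\[
[G^n(X)^j]\le\alpha^{-1}\big(\kappa_*+D(X)^j\big),\qquad
[G^n(X)^j-G^n(Y)^j]\le\alpha^{-1}D(X-Y)^j .
\]
The first bound shows that $G^n(X)\in E$. Since $G^n(X)^j\to G^\infty(X)^j$ in
$\T$ for each $j$, it also gives $G^n(X)\to G^\infty(X)$ in $E$, by dominated
convergence. The second bound shows that $G^n$ is Lipschitz with constant
$3\kappa_*/\alpha\le\frac18$.

By Lemma \ref{lem:neuron}, a configuration $X\in E$ solves \eqref{eq:lattice} if
and only if
\[
X=R\big(U_{ini}+w+G^n(X)\big),
\]
where $U_{ini}$ is regarded as a constant element of $E$. The right side is a
$\frac12$-contraction in $X$, so it has a unique fixed point. If $S^lw=w$, the
contraction preserves the closed subspace $\{X\in E:S^lX=X\}$, which therefore
contains the fixed point. Finally, if $X=\Psi^n(w)$ and $Y=\Psi^m(v)$, then
\[
[X-Y]_\lambda\le4[w-v]_\lambda+\tfrac12[X-Y]_\lambda+4[G^n(Y)-G^m(Y)]_\lambda .
\]
The choice $m=n$ gives the Lipschitz constant $8$. The choice $m=\infty$, $v=w$
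gives the convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $n\le\infty$ define $F^n:\cP(E)\to\cP(E)$ by
$F^n(\mu)=\mu\circ(\Psi^n)^{-1}$.

\smallskip
\emph{Step 1: $\Pi^n$ is the image of $\Pi^n_W$ under $F^n$.}
An element $U\in\T^{V_n}$ solves \eqref{eq:network} exactly when $\tilde U$
solves \eqref{eq:lattice} with $w=\tilde W^n$. By Lemma \ref{lem:lattice} there
is exactly one such $U$, and it is a continuous function of $W^n$. Shifting the
equation shows that $S^j\tilde U$ solves \eqref{eq:lattice} with
$w=S^j\tilde W^n$. Hence $S^j\tilde U=\Psi^n(S^j\tilde W^n)$ for all $j$, and so
$\hat\mu^n(U)=F^n(\hat\mu^n(W^n))$.

\smallskip
\emph{Step 2: If $K\subset\cP(E)$ is compact, $O\subset\cP(E)$ is open and
$F^\infty(K)\subset O$, then there is an open set $B\supset K$ such that
$F^n(B)\subset O$ for all large $n$.}
Let $\rho(\mu,\nu)=\sup_f|\int f\,d\mu-\int f\,d\nu|$, the supremum being over
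the $1$-Lipschitz functions $f:E\to[-1,1]$. Since $E$ is separable, $\rho$
metrizes weak convergence \cite[Theorem 11.3.3]{Dudley}. If $f$ is such a
function then so is $\frac18f\circ\Psi^n$, so each $F^n$ is $8$-Lipschitz for
$\rho$. Also $F^n(\mu)\to F^\infty(\mu)$ for each $\mu$, by Lemma
\ref{lem:lattice} and bounded convergence.

Given $\mu\in K$, choose $r>0$ such that $O$ contains the open ball of radius
$9r$ about $F^\infty(\mu)$. As soon as $\rho(F^n(\mu),F^\infty(\mu))<r$, the map
$F^n$ sends the open ball of radius $r$ about $\mu$ into $O$. Finitely many of
these balls cover $K$, and we let $B$ be their union.

\smallskip
\emph{Step 3: The LDP.}
Define $I$ by \eqref{eq:rate}. Since $I_W$ is good, its infimum over a closed
set is attained whenever it is finite. As $F^\infty$ is continuous, it follows
that $\{I\le c\}=F^\infty(\{I_W\le c\})$ for every real $c$, and that this set
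is compact.

Let $O$ be open, and let $\mu$ satisfy $F^\infty(\mu)\in O$. Step 2 with
$K=\{\mu\}$ gives an open set $B\ni\mu$ such that $\Pi^n(O)\ge\Pi^n_W(B)$ for
large $n$. By Assumption \ref{as:noise},
\[
\liminf_{n\to\infty}\frac1{|V_n|}\log\Pi^n(O)\ge-I_W(\mu).
\]
Taking the supremum over such $\mu$ gives \eqref{eq:lower}.

Let $A$ be closed, and let $c<\inf_AI$ be real. Then $F^\infty$ maps the compact
set $K=\{I_W\le c\}$ into the complement of $A$. Step 2 gives an open set
$B\supset K$ such that $\Pi^n(A)\le\Pi^n_W(\cP(E)\setminus B)$ for large $n$.
Since $I_W>c$ on the closed set $\cP(E)\setminus B$, Assumption \ref{as:noise}
gives
\[
\limsup_{n\to\infty}\frac1{|V_n|}\log\Pi^n(A)\le-c .
\]
Letting $c$ increase to $\inf_AI$ gives \eqref{eq:upper}.
\end{proof}

\section{An Example: A Network with One Strongly Driven Neuron}\label{sec:example}

The tail condition \eqref{eq:tail} is not a consequence of Assumption
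\ref{as:noise}. A large input at one site can violate it without affecting the
limit of the empirical measure. Write $|k|$ for the maximum norm on $\Z^d$.

\begin{proposition}
Let $\kappa^k=e^{-|k|}$ and let $\lambda$ be given by \eqref{eq:lambda}. Let
$W^{n,0}_t=|V_n|^2t$, and $W^{n,j}=0$ for $j\ne0$. Then Assumption
\ref{as:noise} holds and \eqref{eq:tail} fails.
\end{proposition}

\begin{proof}
We have $\sum_{j\in V_n}\norm{W^{n,j}}_T=T|V_n|^2$. For each $a$, the
probability in \eqref{eq:tail} therefore equals one for large $n$, and
\eqref{eq:tail} fails.

Choose $\epsilon>0$ with $\sum_kp^ke^{\epsilon|k|}\le\frac32$. Then
$\sum_l\lambda^le^{\epsilon|l|}\le\sum_{m\ge0}2^{-m-1}(3/2)^m=2$. For
$j\in V_n$, the path $(S^j\tilde W^n)^l$ vanishes unless $l+j\in(2n+1)\Z^d$, and
in that case $|l|\ge|j|$. Hence
\[
\norm{S^j\tilde W^n}_{T,\lambda}^2\le2T^2|V_n|^4e^{-\epsilon|j|}.
\]
This tends to zero uniformly over the sites $j\in V_n$ with $|j|\ge\sqrt n$,
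whose proportion in $V_n$ tends to one. So $\hat\mu^n(W^n)\to\delta_0$ in
$\cP(E)$. A convergent deterministic sequence satisfies the LDP with the good
rate function that is zero at its limit and infinite elsewhere.
\end{proof}

\end{document}
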